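\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\M}{\mathbf{M}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}

\title{Symmetric Sparse Boolean Matrix Factorization\\ by Greedy Clique Covering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the average-case problem of recovering a matrix $\W\in\{0,1\}^{m\times r}$ with independent, uniformly random $k$-sparse rows from the Boolean product $\M=\W\W^\top$. Chen, Song, Tao and Zhang solved it with $\widetilde{O}(rk)$ rows in time $O(m^{\omega+1})$. Their proof estimates a third-order tensor, decomposes it, and justifies the decomposition by a rank bound that uses Krawtchouk polynomials and Littlewood--Offord theory.

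We give a short proof with none of these steps. A greedy clique cover of the graph of $\M$ returns exactly the columns of $\W$. The analysis rests on one property, that larger sets meet more rows, which follows from Markov's inequality and a union bound. The algorithm is deterministic, runs in time $O(m^3)$, and does not need to know $k$ or $r$. Wherever the original proof applies, $O(r\log(r/\delta))$ rows suffice for failure probability $\delta$.
\end{abstract}

\section{Introduction}

Sparse symmetric Boolean matrix factorization is a discrete form of nonnegative matrix factorization. Given a symmetric $m\times m$ matrix $\M$, one seeks $\W\in\{0,1\}^{m\times r}$ with exactly $k$ ones in each row such that $\M=\W\W^\top$ over the Boolean semiring. If $S_a\subseteq[r]$ denotes the support of row $a$ of $\W$, the equation says that
\[
\M_{a,b}=1\quad\Longleftrightarrow\quad S_a\cap S_b\neq\emptyset .
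\]

\paragraph{Cliques and Line Graphs} Off the diagonal, $\M$ is the adjacency matrix of the line graph of the hypergraph with edges $S_1,\ldots,S_m$. Each column of $\W$ marks a clique in this graph, and these $r$ cliques cover all of its edges. To factor $\M$ is to find such a cover.

\paragraph{Random Instances} Instances with random $S_a$ arise in attacks on the InstaHide scheme for private learning \cite{carlini,clsz}, where $S_a$ lists the private images mixed into the $a$-th released image. Motivated by this, Chen, Song, Tao and Zhang \cite{cstz} showed that random instances can be solved in polynomial time once $m$ is nearly linear in $r$. Our purpose is to give a simpler proof of their theorem.

\subsection{Our Results}

We work in the model of \cite{cstz}.

\begin{assumption}\label{assume:random}
The supports $S_1,\ldots,S_m$ are independent and uniform among the $k$-subsets of $[r]$. Only the Boolean product $\M=\W\W^\top$ is observed.
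\end{assumption}

The main theorem of \cite{cstz} (Theorems 1.4 and 4.12 there) states that if $m\ge\widetilde{\Omega}(rk\log(1/\delta))$, then $\W$ can be recovered up to column permutation in time $O(m^{\omega+1})$ with probability $1-\delta$. Here $\omega\ge2$ is the matrix multiplication exponent, and the explicit condition in their proof is $m\ge\Omega(rk\log(m^3/\delta))$. We prove the following.

\begin{theorem}[Average-case guarantee, short version of Theorem~\ref{thm:main}]\label{thm:intro}
There is an absolute constant $C$ with the following property. Let $k\ge2$ and $\delta\in(0,1)$, and suppose that either
\begin{enumerate}
\item[(i)] $r\ge4k^2$ and $m\ge Cr\ln(r/\delta)$, or
\item[(ii)] $k\le\frac15\sqrt{r\ln r}$ and $m\ge Crk\ln(r/\delta)$.
\end{enumerate}
Under Assumption~\ref{assume:random}, a deterministic $O(m^3)$-time algorithm recovers $\W$ from $\M$, up to column permutation, with probability at least $1-\delta$.
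\end{theorem}

\begin{remark}[The range of $k$]\label{rem:range}
The theorem in \cite{cstz} is printed for all $2\le k\le r$. Its proof assumes that $r$ is at least a large constant times $k^2$ (Fact 4.1 there), and uses a rank bound stated for constant $k$ (Theorem 4.4 there). Some restriction is necessary: the printed statement is false for $3\sqrt{r\ln r}\le k<r$ (Proposition~\ref{prop:lower}).

Theorem~\ref{thm:main} covers every case that the original proof covers (Remark~\ref{rem:covers}), and part (ii) reaches the largest possible $k$ up to a constant factor. We do not decide whether $\widetilde O(rk)$ rows suffice when $k/\sqrt{r\ln r}$ lies between $\frac15$ and $3$.
\end{remark}

\subsection{Related Work}

\paragraph{Comparison to \cite{cstz}} The original proof has three parts. It estimates and rounds non-intersection probabilities to find every $|S_a\cup S_b\cup S_c|$, and from these it builds the sum of the third tensor powers of the columns of $\W$. It applies Jennrich's algorithm to this tensor. Finally, in its longest part, it shows that $\W$ has full column rank, treating odd and even $k$ separately.

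We keep one idea from the first part: the number of rows that meet $S_a\cup S_b\cup S_c$ is visible in $\M$ and reflects the size of this union. We only need to compare such counts with one another. Our Lemma~\ref{lem:monotone} is the resulting counterpart of their Fact 4.1 and Lemma 4.2, and is proved from scratch. The rounding, the tensor, its decomposition and the rank bound all become unnecessary.

\paragraph{Dictionary Learning} The idea of growing a column from two rows with exactly one common point appears in Arora, Ge and Moitra \cite{agm}, who call such rows an \emph{identifying pair}; see also \cite{aan}. They test a third row by thresholding the number of common neighbors of the triple. In our notation, their Theorem 3.4 assumes $k=O(r^{2/5})$ and $m=\Omega((r/k)^2\log r)$, which is quadratic in $r$ for constant $k$. Their higher-order tests allow $k\le r^{1/2-\eta}$ with more samples.

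\paragraph{Clique Covers and Random Intersection Graphs} Covering the edges of a graph greedily by cliques is a classical heuristic; see \cite{ksw}. Carlini et al.\ \cite{carlini} use greedy clique growth in their attack, without a recovery guarantee. In the related model where all entries of $\W$ are independent, Behrisch and Taraz \cite{bt} analyze a clique-covering algorithm on sparse graphs, and Nikoletseas, Raptopoulos and Spirakis \cite{nrs} study identifiability on dense ones. G\"obel, Ruff and Schiller \cite{grs} give efficient recovery for dense graphs in that model by sum-of-squares. Their analysis is much longer, but it tolerates noise and adversarial changes, which we do not consider. Our contribution is the order in which the greedy algorithm makes its choices, and the observation that a single monotonicity property makes every choice correct.

\section{Technical Overview}\label{sec:overview}

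Let $N(a)=\{\ell\in[m]:\M_{a,\ell}=1\}$, so that $a\in N(a)$. An \emph{edge} is a pair $\{a,b\}$ with $a\ne b$ and $\M_{a,b}=1$. It is \emph{covered} by a list of subsets of $[m]$ if one of them contains both $a$ and $b$. Algorithm~\ref{alg:greedy} repeatedly extends an uncovered edge to a maximal clique, always preferring the candidate with the largest joint neighborhood. Ties are broken arbitrarily.

\begin{algorithm}[ht]
\caption{\textsc{GreedyCover}($\M$)}\label{alg:greedy}
\DontPrintSemicolon
\KwIn{The Boolean product $\M=\W\W^\top$}
\KwOut{$\W$, up to column permutation}
$\calL\gets$ the empty list\;
\While{some edge is not covered by $\calL$, and $|\calL|<m$}{
  Choose an uncovered edge $\{a,b\}$ that maximizes $|N(a)\cup N(b)|$.\;
  $K\gets\emptyset$\;
  \For{$c\in N(a)\cap N(b)$, in decreasing order of $|N(a)\cup N(b)\cup N(c)|$}{
    \lIf{$K\subseteq N(c)$}{add $c$ to $K$}
  }
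  Append $K$ to $\calL$.\;
}
\Return the matrix whose columns are the indicator vectors of the sets in $\calL$\;
\end{algorithm}

Suppose that a larger union of supports always has a larger neighborhood. Then the algorithm always prefers supports that overlap as little as possible. The chosen rows $a,b$ share a single point $v$. The first common neighbors to be scanned meet $S_a\cup S_b$ in a single point, which must be $v$. Once these are in $K$, they keep out every row that does not contain $v$. So $K$ ends up as column $v$.

This argument needs certain rows to exist, and the same supposition provides them. If adding $v$ to a set enlarges its neighborhood, then some row contains $v$ and avoids the set.

\paragraph{Roadmap} Section~\ref{sec:prelim} defines the monotonicity property, and Section~\ref{sec:main} proves the theorem. The two appendices are not used in the proof. Appendix~\ref{app:range} treats the remaining values of $k$, and Appendix~\ref{app:rank} gives a short argument for the rank bound.

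\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\ldots,n\}$, and say that two sets \emph{meet} if they intersect. For a point $v\in[r]$, let $C_v=\{a\in[m]:v\in S_a\}$ be the support of column $v$. For $U\subseteq[r]$, let
\[
h(U)=|\{\ell\in[m]:S_\ell\text{ meets }U\}|.
\]
For all $a,b,c\in[m]$, not necessarily distinct, we have
\begin{equation}\label{eq:visible}
|N(a)\cup N(b)\cup N(c)|=h(S_a\cup S_b\cup S_c).
\end{equation}

\begin{definition}[Monotonicity]\label{def:monotone}
Let $\calF$ consist of the symmetric differences $(S_a\cup S_b\cup S_c)\,\triangle\,B$, where $a,b,c\in[m]$ need not be distinct and $B\subseteq[r]$ has at most one element. We call $\W$ \emph{monotone} if, for all $U,V\in\calF$,
\[
|U|<|V|\quad\Longrightarrow\quad h(U)<h(V).
\]
\end{definition}

For $r\ge4k$, put
\[
q=\binom{r-3k-1}{k-1}\bigg/\binom{r-1}{k-1}\ \in(0,1].
\]
This is the probability that a random $k$-set through a given point avoids $3k$ other given points. If $r\ge8k$, then
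\begin{equation}\label{eq:q}
\frac1q=\prod_{i=1}^{k-1}\Big(1+\frac{3k}{r-3k-i}\Big)\le\Big(1+\frac{6k}{r}\Big)^{k}\le e^{6k^2/r}.
\end{equation}

\section{Average-Case Algorithm}\label{sec:main}

Section~\ref{sec:prob} shows that a random $\W$ is monotone, and Section~\ref{sec:det} shows that the algorithm recovers every monotone $\W$. Section~\ref{sec:together} combines the two. Throughout, $k\ge2$.

\subsection{Larger Sets Meet More Rows}\label{sec:prob}

\begin{lemma}[Monotonicity]\label{lem:monotone}
Let $m>r\ge4k$. Under Assumption~\ref{assume:random}, the probability that $\W$ is not monotone is at most $2m^8\exp(-mq^2/(28r))$.
\end{lemma}

\begin{proof}
We use the usual exponential moment method. Each member of $\calF$ is described by one of $m^3(r+1)\le m^4$ tuples $(a,b,c,B)$. Fix two tuples and condition on the rows that they name, of which there are at most six. This determines the two sets $U,V$ and leaves the other rows independent and uniform. Suppose that $|U|<|V|$, so that $|U|\le3k$ and $|V|\le3k+1$. Write
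\[
h(V)-h(U)=\sum_{\ell=1}^mX_\ell,\qquad X_\ell=\mathbf{1}[S_\ell\text{ meets }V]-\mathbf{1}[S_\ell\text{ meets }U].
\]

Let $\ell$ be an unnamed row, and pick $v\in V\setminus U$. The probability that $S_\ell$ meets a set is a nondecreasing function of the size of that set. So $S_\ell$ is at least as likely to meet $V$ as to meet $U\cup\{v\}$, which gives the first of the bounds
\begin{align*}
\E[X_\ell]&\ge\Pr[v\in S_\ell\text{ and }S_\ell\cap U=\emptyset]\ge qk/r,\\
\E[X_\ell^2]&\le\Pr[S_\ell\text{ meets }U\cup V]\le|U\cup V|\cdot k/r\le7k^2/r.
\end{align*}
Set $\theta=q/(14k)$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
\[
\E[e^{-\theta X_\ell}]\le1-\frac{\theta qk}{r}+\frac{7\theta^2k^2}{r}=1-\frac{q^2}{28r}.
\]
For a named row we use $e^{-\theta X_\ell}\le e^\theta$. By Markov's inequality,
\[
\Pr[h(V)\le h(U)]\le\E\big[e^{-\theta\sum_\ell X_\ell}\big]\le e^{6\theta}\,e^{-(m-6)q^2/(28r)}\le2e^{-mq^2/(28r)},
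\]
where the last step holds because $\theta$ and $q^2/(28r)$ are both at most $1/28$. Now average over the named rows and take a union bound over the at most $m^8$ pairs of tuples.
\end{proof}

\subsection{Greedy Finds the Columns}\label{sec:det}

The rest of the argument is deterministic.

\begin{fact}[Witnesses]\label{fact:witness}
Let $\W$ be monotone. For all $a,b,c\in[m]$ and $v\in[r]$, some $S_\ell$ contains $v$ and is disjoint from $(S_a\cup S_b\cup S_c)\setminus\{v\}$.
\end{fact}

\begin{proof}
Let $T=S_a\cup S_b\cup S_c$. Both $T\setminus\{v\}$ and $T\cup\{v\}$ belong to $\calF$, so $h(T\setminus\{v\})<h(T\cup\{v\})$. Hence some $S_\ell$ meets the second set but not the first.
\end{proof}

\begin{lemma}[Correctness]\label{lem:greedy}
If $\W$ is monotone and $r\le m$, then the final list $\calL$ in Algorithm~\ref{alg:greedy} is $C_1,\ldots,C_r$ in some order.
\end{lemma}

\begin{proof}
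Suppose inductively that $\calL$ lists the sets $C_u$, once for each $u$ in some $D\subseteq[r]$. If $D=[r]$, then every edge is covered and the algorithm stops. Otherwise we show that it appends $C_v$ for some $v\notin D$.

\emph{The chosen rows share exactly one point.} Take $u\notin D$. Fact~\ref{fact:witness} gives a row $a'$ with $u\in S_{a'}$, and then a row $b'$ with $S_{a'}\cap S_{b'}=\{u\}$. These rows differ because $k\ge2$. So $\{a',b'\}$ is an uncovered edge, and $|S_{a'}\cup S_{b'}|=2k-1$. By \eqref{eq:visible} and monotonicity, the edge $\{a,b\}$ chosen by the algorithm has $|S_a\cup S_b|\ge2k-1$. Thus $S_a\cap S_b=\{v\}$ for some $v$, and $v\notin D$ because the edge is uncovered.

\emph{The scan begins inside $C_v$.} Let $U=S_a\cup S_b$, and call a row $c$ a \emph{petal} if $S_c\cap U=\{v\}$. Every petal lies in $N(a)\cap N(b)$. If $c\in N(a)\cap N(b)$ and $S_c$ meets $U$ in only one point, then that point lies in both $S_a$ and $S_b$, so $c$ is a petal. Hence $|U\cup S_c|$ equals $|U|+k-1$ for petals, and is smaller for every other scanned row. By \eqref{eq:visible} and monotonicity, all petals are scanned first. They all contain $v$, so they are all added to $K$.

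\emph{The scan returns $C_v$.} Let $d\notin C_v$. By Fact~\ref{fact:witness}, some row $\ell$ satisfies $S_\ell\cap(U\cup S_d)=\{v\}$. This row is a petal, and $\ell\notin N(d)$. If $d$ is scanned, then $\ell$ is already in $K$, so $d$ is rejected. Therefore $K\subseteq C_v$ at all times. It follows that every $c\in C_v$ passes the test $K\subseteq N(c)$. Since $C_v\subseteq N(a)\cap N(b)$, the scan ends with $K=C_v$.
\end{proof}

\subsection{Putting Everything Together}\label{sec:together}

\begin{theorem}[Average-case guarantee, full version of Theorem~\ref{thm:intro}]\label{thm:main}
Let $k\ge2$, $r\ge4k$ and $\delta\in(0,1)$. Put $A=28r/q^2$, and suppose that
\begin{equation}\label{eq:m}
m\ge18A\ln(16A/\delta).
\end{equation}
Algorithm~\ref{alg:greedy} runs in time $O(m^3)$. Under Assumption~\ref{assume:random}, it outputs $\W$ up to column permutation with probability at least $1-\delta$. The hypotheses hold in both cases of Theorem~\ref{thm:intro}.
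\end{theorem}

\begin{proof}
The inequality $\ln x\le x$ at $x=m/(16A)$, together with \eqref{eq:m}, gives
\[
A\ln(2m^8/\delta)\le m/2+9A\ln(16A/\delta)\le m.
\]
So $2m^8e^{-m/A}\le\delta$. Also $m>r$, so Lemmas~\ref{lem:monotone} and~\ref{lem:greedy} give the recovery guarantee.

The numbers $|N(a)\cup N(b)|$ are computed once, in total time $O(m^3)$. There are at most $m$ rounds. Each takes time $O(m^2)$ to choose the edge, score and sort the common neighbors, scan them, and mark the newly covered edges.

In both cases of Theorem~\ref{thm:intro} we have $r\ge8k$; in case (ii) this follows from $\ln r\le r/e$. So \eqref{eq:q} gives $A\le28re^{12k^2/r}$. If $k^2\le r$, which includes case (i), then $A=O(r)$. If $r<k^2\le\frac1{25}r\ln r$, then $e^{12k^2/r}\le\sqrt r<k$, so $A=O(rk)$. Thus \eqref{eq:m} holds when $C$ is a large enough absolute constant.
\end{proof}

\begin{remark}\label{rem:covers}
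The proof in \cite{cstz} relies on their Fact 4.1, which says that the numbers $\mu_t=\binom{r-t}{k}/\binom rk$ satisfy $\mu_t-\mu_{t+1}\ge C'k/r$ for $t\le3k$, with an absolute constant $C'>0$. At $t=3k$ this forces $r\ge4k$, and Pascal's rule gives $\mu_{3k}-\mu_{3k+1}=qk/r$. So whenever that fact applies, $q\ge C'$ and \eqref{eq:m} asks for only $O(r\log(r/\delta))$ rows. The running time $O(m^3)$ is within $O(m^{\omega+1})$.
\end{remark}

\appendix

\section{The Remaining Values of \texorpdfstring{$k$}{k}}\label{app:range}

We first justify the claim in Remark~\ref{rem:range} that $k$ must be restricted.

\begin{proposition}\label{prop:lower}
Let $r\ge2$, $3\sqrt{r\ln r}\le k<r$ and $2r\le m\le r^4$. Under Assumption~\ref{assume:random}, no algorithm recovers $\W$ up to column permutation with probability greater than $1/r$, whatever its running time.
\end{proposition}

\begin{proof}
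Two rows have disjoint supports with probability at most $(1-k/r)^k\le e^{-k^2/r}\le r^{-9}$. So $\M$ is the all-ones matrix except with probability $\binom m2r^{-9}\le1/(2r)$. The answer that an algorithm gives on the all-ones input is independent of $\W$. It is correct for at most $r!\le r^r$ of the $\binom rk^m\ge r^{2r}$ equally likely matrices. The success probability is therefore at most $1/(2r)+r^{-r}\le1/r$.
\end{proof}

\begin{remark}[Fixed $k$ and small $r$]
If $k$ is fixed and constants may depend on it, Theorem~\ref{thm:main} needs $O(r\log(r/\delta))$ rows for every $r\ge4k$. Finitely many values of $r$ remain. The case $r=k$ is trivial. For $k<r<2k$ the matrix $\M$ is all ones, and for $r=2k$ it is unchanged when every $S_a$ is complemented, so in these cases $\M$ does not determine $\W$.

For $2k<r<4k$, every $k$-set occurs among $O_k(\log(2/\delta))$ rows with probability $1-\delta$. Two rows of $\M$ are then equal exactly when the corresponding supports are equal, and merging equal rows leaves a graph of size $O_k(1)$. For $r>2k$, the largest pairwise intersecting families of $k$-subsets of $[r]$ are exactly the $r$ families of all sets through a given point \cite{ekr,hm}. So the columns of $\W$ can be read off from the maximum cliques of this graph, which can be found by exhaustive search.
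\end{remark}

\section{Linear Independence of \texorpdfstring{$\W$}{W}}\label{app:rank}

Our proof does not use the rank of $\W$, but \cite{cstz} present their rank bound as a result of independent interest. It says that for constant $k$, $O(r\log r)$ rows give full column rank with probability $1-1/\mathrm{poly}(r)$. This follows from a coupon-collector argument of a kind familiar from sampling in matroids (compare \cite{karger}). See \cite{cfp} for finer results over $\mathbb{F}_2$.

\begin{proposition}
Let $1\le k<r$. Under Assumption~\ref{assume:random}, $\W$ has rank $r$ over $\R$ with probability at least $1-re^{-m/r}$.
\end{proposition}

\begin{proof}
The indicator vectors of $k$-sets span $\R^r$, since their differences include every $e_u-e_v$ and their coordinate sums are nonzero. Choose a basis of such vectors, and apply one uniformly random permutation to the coordinates. The result is a basis, so at least $d$ of its $r$ members lie outside any given subspace of codimension $d$. Each member is distributed as a row of $\W$. Hence, if the rows drawn so far span a subspace of codimension $d$, the next row lowers the codimension by one with probability at least $d/r$. The expected codimension after $m$ rows is thus at most $r(1-1/r)^m\le re^{-m/r}$, and Markov's inequality finishes the proof.
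\end{proof}

\end{document}
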